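# Beyond Non-Crossing Responses: A Dichotomy and Sharp Rates for Positive and Negative Causal Contributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The measures P-CPICE and N-CPICE of Kawakami and Tian (2026) are identified when no two subjects' dose–response curves cross. Without such an assumption, their bounds stay wide even as the dose change vanishes. We determine how far non-crossing can be weakened. Every assumption that forbids finite patterns of rankings among subjects does one of two things. Either it leaves the Fréchet bounds asymptotically sharp for small dose shifts, or it limits the number $k$ of crossings of two curves, and then the bounds shrink to a point. We give bounds for every $k$ and every pair of stochastic interventions. For location–scale data, we find the order of the sharp width for all unimodal noise when $k\le2$, and for Pareto noise for every $k$. For one crossing and log-concave noise, we find its exact leading term. We also show that $k$ pilot responses restore point identification, while $k-1$ do not.

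**Keywords:** Causal effect heterogeneity · Rank invariance · Stochastic interventions · Partial identification

## 1 Introduction

A change of dose can help some subjects and harm others with the same covariates. Kawakami and Tian (2026) measure the two contributions by P-CPICE and N-CPICE. They identify both under a monotonicity assumption, which they motivate by non-crossing of individual responses and name as a limitation. Without it, they give Fréchet bounds.

The two answers can be far apart. Suppose the data agree with $Y:=0.1X+U_Y$, $U_Y\sim\mathrm{Unif}(-1,1)$, and every dose is raised by one unit. The average effect is $0.1$. N-CPICE is $0$ if curves never cross, and otherwise may be as large as $0.45$.

Earlier relaxations of rank invariance quantify the dependence between two potential outcomes. They use a rank correlation (Heckman et al., 1997), a share of rank-invariant subjects (Masten and Poirier, 2020), or a copula parameter (Chaoge et al., 2026; Liang, 2026). Another line restricts each subject's own response (Manski, 1997; Nutz and Wang, 2022). Non-crossing is of a different kind: it only says that a certain pattern of rankings never occurs.

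In this paper, we study all assumptions of that kind. First, we classify them (Theorem 1). Such an assumption makes the bounds for small shifts collapse if and only if it limits how often two curves cross.

Next, we extend the identification theorem from zero crossings to $k$ crossings, using $k$ pilot responses (Theorem 2).

Finally, we return to one outcome per subject, derive bounds (Theorem 3), and establish their sharp rates (Theorem 4). Stochastic interventions are essential here. Between two fixed doses, one crossing per pair already permits a complete reversal of ranks. A stochastic intervention averages over many dose intervals, which must share the available crossings. In the example above, with doses uniform over 30 units, allowing one crossing gives N-CPICE $\le 1/30$.

Appendix A tabulates the rates, and Appendix B contains the proofs.

## 2 Notation and Background

We write $a_+=\max\{a,0\}$. The relation $a\asymp b$ means that $a/b$ stays between positive constants, and $a\sim b$ means $a/b\to1$.

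**Structural causal models.** Let $Y:=f_Y(X,W,U_Y)$, where $U_Y$ has any dimension and the dose $X$ lies in a compact interval $I$. We condition on $W=w$ throughout and suppress it. The following is always assumed.

**Assumption 1 (Exogeneity and continuity).** For all $x\in I$, $Y_x\perp\!\!\!\perp X\mid W$, and the CDF $F_x(y)=\mathbb P(Y<y\mid X=x)$ of $Y_x$ is known and continuous in $y$. Also $\sup_x\mathbb E|Y_x|<\infty$.

A *population* is a jointly measurable process $(Y_x)_{x\in I}$ with these marginals. *Subjects* are independent copies of it. Let $q_x$ be the quantile function of $F_x$, and let $R_x=F_x(Y_x)$ be the *rank*. Any measurable process of uniform ranks, drawn independently of $X$, gives an SCM $Y_x=q_x(R_x)$ that reproduces the data.

**Positive and negative contributions.** A pair of stochastic interventions $(X_0,X_1)$ has joint law $\kappa$ and is independent of the potential outcomes. The measures are
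$$\text{P-CPICE}=\mathbb E(Y_{X_1}-Y_{X_0})_+,\qquad \text{N-CPICE}=\mathbb E(Y_{X_0}-Y_{X_1})_+ .$$
The *shift* $\kappa_d$ is the law of $(X_0,X_0+d)$. Here $X_0$ has a fixed law supported in the interior of $I$, and $d>0$ is small.

Define
$$e_{s,t}(y)=\min\{\mathbb P(Y_s<y\le Y_t),\ \mathbb P(Y_t<y\le Y_s)\},\qquad \mathcal E=\iint e_{s,t}(y)\,dy\,\kappa(ds,dt).$$
The two probabilities differ by $F_s(y)-F_t(y)$. Hence
$$\text{P-CPICE}=L^++\mathcal E,\qquad \text{N-CPICE}=L^-+\mathcal E,\qquad L^\pm=\iint\{\pm(F_s-F_t)\}_+\,dy\,d\kappa .$$
The terms $L^\pm$ are identified, and we call $\mathcal E$ the *excess*. The monotonicity assumption of Kawakami and Tian gives $\mathcal E=0$. Their bounds are $0\le\mathcal E\le B(\kappa)$, where
$$B(\kappa)=\int\bar e(y)\,dy,\qquad \bar e(y)=\int\min\{F_s,F_t,1-F_s,1-F_t\}(y)\,d\kappa .$$

**Davenport–Schinzel sequences.** Let $\lambda_k(n)$ be the greatest length of a sequence on $n$ symbols with no equal neighbors and no alternating subsequence $abab\ldots$ of length $k+2$. It is known that
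$$\lambda_1(n)=n,\qquad \lambda_2(n)=2n-1,\qquad \lambda_3(n)\asymp n\,\alpha(n),$$
where $\alpha$ is the inverse Ackermann function (Hart and Sharir, 1986). For fixed $k$, $\lambda_k(n)=O(n\log^*n)$, where $\log^*$ is the iterated logarithm. See Sharir and Agarwal (1995).

## 3 Which Rank Assumptions Are Informative?

### 3.1 Ordinal assumptions

**Definition 1 (Ordinal assumption).** A *pattern* of length $l$ is a sequence of $l$ strict rankings, not all equal, of finitely many subjects. A population *avoids* it if, for all doses $x_1<\dots<x_l$, subjects display these rankings with probability zero. An *ordinal assumption* $\mathcal A$ is any set of patterns that the population must avoid.

**Definition 2 ($k$-crossing).** A population is *$k$-crossing* if, at any $k+2$ increasing doses, the order of two subjects alternates with probability zero.

Non-crossing is the case $k=0$. It satisfies every ordinal assumption and has $\mathcal E=0$. The sharp bounds under $\mathcal A$ are therefore $L^\pm$ and $L^\pm+\Delta_{\mathcal A}(\kappa)$, where the *sharp width* $\Delta_{\mathcal A}(\kappa)$ is the supremum of $\mathcal E$ over populations satisfying $\mathcal A$. We write $\Delta_k$ for the width under $k$-crossing.

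**Example 1 (Multidimensional heterogeneity).** Let $Y_x=H(x,\sum_{j=0}^kA_jx^j)$, with $H$ unknown and strictly increasing in its second argument. This model is $k$-crossing for every law of the coefficients. The Emax model $Y_x=A_0+A_1x/(A_2+x)$, with $x\ge0$ and $A_2>0$, is $2$-crossing.

### 3.2 A dichotomy

A *flip pattern* uses only one ranking and its reverse. A *swap pattern* splits the subjects into two groups with fixed internal orders, and always ranks one group entirely above the other.

**Theorem 1 (Dichotomy).** *Let $\mathcal A$ be any ordinal assumption.*

*(i) Suppose $\mathcal A$ forbids a flip pattern and a swap pattern, each of length at most $l$. Then every population satisfying $\mathcal A$ is $8l^2$-crossing. If $X_0$ has no atoms, then $\Delta_{\mathcal A}(\kappa_d)\to0$ as $d\to0$.*

*(ii) Otherwise, for every shift,*
$$B(\kappa_d)-\tfrac12(L^++L^-)\le\Delta_{\mathcal A}(\kappa_d)\le B(\kappa_d).$$

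If the data vary continuously with the dose, in the sense that $L^++L^-\to0$, the width in (ii) tends to $\mathbb E|Y_{X_0}-q_{X_0}(1/2)|>0$. In the limit, an ordinal assumption thus removes either all of the Fréchet width or none of it. Part (i) needs no smoothness in the dose.

**Example 2 (Two latent classes).** Assume that among any three subjects, some two never cross. This looks close to non-crossing, but it forbids no swap pattern. It therefore falls under (ii).

## 4 Contributions under Finitely Many Crossings

### 4.1 Identification of P-CPICE and N-CPICE

**Theorem 2 (Identification).** *Let the population be $k$-crossing.*

*(a) Suppose pilot responses $Z=(Y_{z_1},\dots,Y_{z_k})$ are observed and have a joint density. Suppose also that $Y_x\perp\!\!\!\perp X\mid Z$ and that $F_x(y\mid Z)=\mathbb P(Y<y\mid X=x,Z)$ is known for all $x$. For distinct non-pilot doses $s,t$, almost surely,*
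$$\mathbb P(Y_s<y\le Y_t\mid Z)=\begin{cases}\{F_s(y\mid Z)-F_t(y\mid Z)\}_+,& j\text{ even},\\ \min\{F_s(y\mid Z),\,1-F_t(y\mid Z)\},& j\text{ odd},\end{cases}$$
*where $j$ counts the pilot doses between $s$ and $t$. Hence both measures are identified for every $\kappa$.*

*(b) For $k\ge1$, identification can fail with $k-1$ pilot responses.*

*(c) Without any density assumption, the $(k+1)$-dimensional distributions determine all finite-dimensional distributions among $k$-crossing populations.*

For $k=0$, part (a) is the formula of Kawakami and Tian. When $j$ is odd, their upper bound becomes the identification formula. From now on we use only one outcome per subject.

### 4.2 Bounding P-CPICE and N-CPICE

The interventions enter our bounds through the largest share of subjects moved across any one dose:
$$\omega=\omega(\kappa)=\sup_c\ \kappa\{\min(s,t)\le c<\max(s,t)\}.$$
A contrast of two fixed doses has $\omega=1$. A shift has $\omega\le d\sup p$ if $X_0$ has density $p$.

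**Assumption 2 (Unimodal envelope).** Some unimodal density with finite mean has a quantile function $q$ such that $q_x(v)-q_x(u)\le q(v)-q(u)$ for all $x$ and $u<v$.

With $\mu(u)=\{q(u)+q(1-u)\}/2$, define
$$G(t)=\int_0^{\min(t,1/2)}\{q(1-u)-q(u)\}\,du,\qquad K(t)=\int_0^1\max\{q(1-t)-\mu(u),\ \mu(u)-q(t)\}\,du .$$
For a density symmetric about zero, $K(t)=q(1-t)$.

**Theorem 3 (Bounding).** *The following hold for every $\kappa$ and $k\ge1$.*

*(a) $\Delta_k\le\int\min\{\bar e(y),\sqrt{k\omega/2}\}\,dy$.*

*(b) Under Assumption 2, $\Delta_k\le G(16/n)$ for every $n$ with $\omega\lambda_k(n)\le1$.*

*(c) Under Assumption 2 with $q$ bounded, $\Delta_1\le\omega K(0)$.*

*(d) $\Delta_k\ge\omega\inf B(\delta_{(s,t)})$, where $\delta_{(s,t)}$ is a point mass and $(s,t)$ ranges over the support of $\kappa$.*

**Example 3 (One crossing).** In the example of the Introduction, $L^-=0$, $\omega=1/30$ and $K(0)=1$. Part (c) gives N-CPICE $\le1/30$. The Fréchet bound is $\mathbb E(2U_Y-0.1)_+\approx0.451$.

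### 4.3 Sharp rates for shift interventions

**Assumption 3 (Location–scale data).** We have $q_x=m(x)+\sigma(x)q$, where $q$ is the quantile function of a unimodal density with finite mean. The functions $m$ and $\sigma$ are Lipschitz, and $0<\sigma\le1$. The dose $X_0$ has a continuous density $p$.

This restricts only the marginals and the intervention, and it implies Assumption 2. Put $M=\max_xp(x)\sigma(x)$, and let $n_k$ be the largest $n$ with $\omega(\kappa_d)\lambda_k(n)\le1$.

**Theorem 4 (Sharp rates).** *Under Assumption 3, the following hold for fixed $k\ge1$ as $d\to0$.*

*(a) For constants $c,C>0$,*
$$c\,G(d)\le\Delta_k(\kappa_d)\le C\,G(1/n_k).$$
*The two sides have the same order for $k\le2$. For every $k$, they differ by a factor $O(\log^*(1/d))$.*

*(b) For Pareto noise, $q(u)=(1-u)^{-\gamma}$ with $0<\gamma<1$, we have $\Delta_k(\kappa_d)\asymp G(1/n_k)$ for every $k$. In particular, $\Delta_3(\kappa_d)\asymp\{d\,\alpha(1/d)\}^{1-\gamma}$.*

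*(c) If the noise is bounded or log-concave, then*
$$\Delta_1(\kappa_d)\sim M\,d\,K(d).$$
*For $\mathrm{Unif}(-1,1)$ noise, $\Delta_k(\kappa_d)\sim kMd$ for every $k$.*

### 4.4 Probabilities of causation at a fixed threshold

P-CPICE integrates a probability of causation over thresholds. At a single threshold, the sharp rate is tied to a classical problem in discrete geometry.

Rearrange an even number $n$ of items by adjacent exchanges, exchanging each pair at most $k$ times. Let $h_k(n)$ be the largest possible number of exchanges between the two middle positions. For $k=1$, this is the halving problem for pseudolines. It is known that $h_1(n)/n$ is unbounded (Erdős et al., 1973) and that $h_1(n)=O(n^{4/3})$ (Dey, 1998; Tamaki and Tokuyama, 2003).

**Proposition 5.** *Suppose $F_x(y)=1/2$ for all $x$, and $X_0$ has a continuous density. Let $T_k(d)$ be the sharp upper bound on $\mathbb P(Y_{X_0}<y\le Y_{X_0+d})$ under $k$-crossing, $k\ge1$. Then*
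$$T_k(d)=d^{1-o(1)}\quad\text{if and only if}\quad h_k(n)=n^{1+o(1)}.$$
*Moreover, $T_1(d)=O(d^{3/5})$ and $T_1(d)/d\to\infty$.*

**Remark.** If $F_x=1/2$ on a common interval of length $\ell$, then $\Delta_1\ge\ell\,T_1(d)$. The $O(d)$ rate for bounded outcomes therefore fails without a shape condition such as unimodality.

## 5 Conclusion

Among assumptions on rankings between subjects, a finite crossing number is exactly what makes the bounds for small shifts collapse. Allowing one crossing instead of none costs a width of $MdK(d)$ to first order.

Three limits remain. The width has at least the order $d$ of a smooth average effect, so the bounds are most useful when doses vary widely and noise is moderate. For $k\ge3$, Theorem 4(a) leaves a very slowly growing gap for general noise. Finally, the rates are asymptotic, and we do not claim an exact sharp bound at a fixed shift.

## Appendix A: Summary Table of Sharp Widths

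| Noise | Crossings | Width as $d\to0$ |
|---|---|---|
| Any | Unrestricted | Positive limit |
| $\mathrm{Unif}(-1,1)$ | $k$ | $\sim kMd$ |
| Standard normal | $1$ | $\sim Md\sqrt{2\log(1/d)}$ |
| Standard exponential | $1$ | $\sim Md\log(1/d)$ |
| Pareto | $1$ or $2$ | $\asymp d^{1-\gamma}$ |
| Pareto | $3$ | $\asymp\{d\,\alpha(1/d)\}^{1-\gamma}$ |

## Appendix B: Proofs

On any finite set of doses, distinct subjects almost surely have no ties. Under $k$-crossing, each pair almost surely changes order at most $k$ times there.

### B.1 Proof of Theorem 1

**(i)** Let both forbidden patterns involve at most $r$ subjects. Suppose two subjects alternate with positive probability on $L=8l^2$ doses. Strict alternation is an open condition. So there are two open boxes in $\mathbb R^L$, each of positive probability, such that every point of the first alternates with every point of the second, in the same phase.

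Draw infinitely many subjects. Almost surely, each box contains infinitely many of them, and no forbidden pattern occurs on these doses. Pass to a monotone subsequence once for each dose. This gives a group of $r$ subjects in each box whose ranking, at each dose, is their index order or its reverse. Call this choice the group's *orientation*.

An alternating binary sequence of length $2l$ contains every binary sequence of length at most $l$ as a subsequence. If either orientation changes at least $2l-1$ times, that group therefore displays the forbidden flip pattern.

Otherwise, the doses split into fewer than $4l$ runs on which both orientations are constant. Some run has at least $2l$ doses. On it the two groups keep their internal orders and alternate, so they display the forbidden swap pattern. Both cases are impossible, which proves the crossing bound.

If $X_0$ has no atoms, then $\omega(\kappa_d)\to0$. Also $\bar e(y)\le\mathbb E\min\{F_{X_0}(y),1-F_{X_0}(y)\}$, which is integrable. Theorem 3(a) and dominated convergence give $\Delta_{\mathcal A}\to0$.

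**(ii)** Let $V$ be uniform. Set $R_x=V$ when $\lfloor x/d\rfloor$ is even, and $R_x=V'$ otherwise. Every pair $(x,x+d)$ then has ranks $V,V'$ in some order.

If $\mathcal A$ forbids no flip pattern, take $V'=1-V$. This population displays only flip patterns, and its excess is $B(\kappa_d)$.

If $\mathcal A$ forbids no swap pattern, take $V'=V+\frac12 \bmod 1$. This population displays only swap patterns. Let $u\le v$ be the two values $F_x(y),F_{x+d}(y)$. Then $e_{x,x+d}(y)=\mathbb P(V<u,V'\ge v)$. This equals the Fréchet value $\min\{u,1-v\}$ unless $u<\frac12<v$. In that case it is at least $\frac12-(v-u)$, while the Fréchet value is at most $\frac12-\frac12(v-u)$. The loss is at most $\frac12(v-u)$, which integrates to $\frac12(L^++L^-)$. ∎

### B.2 Proof of Theorem 2

**(a)** For even $j$, consider the events $\{Y_s<y\le Y_t\}$ and $\{Y_t<y\le Y_s\}$. For odd $j$, consider $\{Y_s,Y_t<y\}$ and $\{Y_s,Y_t\ge y\}$. In each case, the formula holds whenever one of the two events has conditional probability zero.

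Suppose both probabilities are positive on a set $A$ of values of $Z$ of positive probability. We may assume the density of $Z$ is positive on $A$. Every orthant around a Lebesgue density point of $A$ meets $A$ in positive measure. So, with positive probability, two subjects fall in the two respective events while $Z-Z'$ has any prescribed signs.

Their orders at $s$ and $t$ are opposite for even $j$ and equal for odd $j$. We can therefore choose the signs so that the order alternates over all $k+2$ doses, a contradiction. Pairs involving a pilot dose are identified directly.

**(b)** Let $v(x)=\prod_{i<k}(x-z_i)$. Take independent standard normals $Z_1,\dots,Z_{k-1},A_1,A_2$. Let $Q$ be the polynomial of degree at most $k-2$ with $Q(z_i)=Z_i$, where $Q=0$ if $k=1$. Put
$$Y_x=Q(x)+v(x)(A_1\cos\theta x+A_2\sin\theta x).$$
As $\theta\to0$, the $(k-1)$th derivatives of $v(x)\cos\theta x$ and $v(x)\sin(\theta x)/\theta$ converge in $C^1(I)$. The limits are a positive constant and an affine function with positive slope. For small $\theta>0$, their ratio is thus strictly monotone, and a nonzero combination has at most one zero. By Rolle's theorem, the population is $k$-crossing.

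The law of $(Z,Y_x)$ does not depend on $\theta$. For distinct non-pilot doses, the variance of the centered normal $Y_t-Y_s$ does depend on $\theta$, and so does its expected positive part.

**(c)** Fix $r\ge k+2$ increasing doses, and suppose the $(r-1)$-dimensional laws are determined. Put $\xi_i=(-1)^iY_{x_i}$. Define $a(z)=\mathbb P(\xi<z)$ and $b(z)=\mathbb P(\xi>z)$, with coordinatewise inequalities. Both functions are continuous, and $k$-crossing gives $ab=0$. By inclusion–exclusion, $b-(-1)^ra$ is determined.

For even $r$, we recover $a=(a-b)_+$. For odd $r$, we know $a+b$. The open sets $\{a>0\}$ and $\{b>0\}$ are disjoint, and the first is an upper set, hence connected. It is therefore the component of $\{a+b>0\}$ containing all large $z$. This determines $a$, and induction on $r$ finishes the proof. ∎

### B.3 Proof of Theorem 3

Let $D\ge0$ be a measurable symmetric function on $I^2$ that vanishes on the diagonal. Its *variation* is the supremum of $\sum_iD(x_{i-1},x_i)$ over finite increasing grids.

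**Lemma 6.** *If $D$ has variation at most $A$, then $\int D\,d\nu\le A\,\omega(\nu)$ for every finite measure $\nu$.*

*Proof.* Let $H(x)$ be the variation up to $x$. For $s<t$,
$$D(s,t)\le H(t)-H(s)=\int_0^A\mathbb I\{H(s)\le z<H(t)\}\,dz .$$
Each set $\{H\le z\}$ is an initial interval. The pairs it separates have mass at most $\omega(\nu)$, by definition if it is closed and by Fatou's lemma otherwise. ∎

Let $D_j(s,t)$ be the probability that the lowest of $j$ subjects differs between doses $s$ and $t$. Along a grid, the sequence of lowest subjects has no alternation of length $k+2$. Hence $D_j$ has variation at most $\lambda_k(j)-1$, which equals $k$ for $j=2$.

**(a)** Two subjects passing $y$ in opposite directions change order. Thus $2e_{s,t}(y)^2\le D_2(s,t)$. Lemma 6 and Jensen's inequality give $\int e_{s,t}(y)\,d\kappa\le\sqrt{k\omega/2}$. This integral is also at most $\bar e(y)$.

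**(b)** The argument adapts the sampling method of Clarkson and Shor (1989) and Sharir (1991). Put
$$\phi_{s,t}(u)=\mathbb P(R_s<u\le R_t)=\mathbb P(R_t<u\le R_s)\le\min\{u,1-u\},$$
and let $\bar\phi=\int\phi_{s,t}\,d\kappa$. If $F_s(y)\le F_t(y)$, the first probability defining $e_{s,t}(y)$ is at most $\phi_{s,t}(F_s(y))$. Otherwise the second is. With $g=q'$, this gives
$$\int e_{s,t}(y)\,dy\le\int_0^1\phi_{s,t}\,dq_s\le\int_0^1g\,\phi_{s,t}\,du=\tfrac12\mathbb E|q(R_t)-q(R_s)|.\tag{1}$$

Given its own curve, a subject is the lowest of $j$ at dose $s$ with probability $(1-R_s)^{j-1}$. Therefore
$$D_j(s,t)\ge j\,\mathbb E\{(1-R_s)^{j-1}-(1-R_t)^{j-1}\}_+=j(j-1)\int_0^1(1-u)^{j-2}\phi_{s,t}(u)\,du.\tag{2}$$
The case $j=2$ is an inequality of Diaconis and Graham (1977).

Concatenating sequences on disjoint alphabets gives $\lambda_k(n)\ge\frac n{2j}\lambda_k(j)$ for $j\le n$. By Lemma 6, for $2\le j\le n$,
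$$(j-1)\int_0^1(1-u)^{j-2}\bar\phi(u)\,du\le\frac{\omega\lambda_k(j)}j\le\frac2n.\tag{3}$$

Put $\varepsilon=16/n$ and $\rho(u)=\min\{u,1-u,\varepsilon\}$, so that $\int g\rho=G(\varepsilon)$. If $\varepsilon\ge\frac12$, then $\bar\phi\le\rho$ and we are done. Otherwise, we claim that $\int_0^\tau\bar\phi\le\int_0^\tau\rho$ for all $\tau$.

- For $\tau\le\varepsilon$, the inequality holds pointwise.
- For $\varepsilon<\tau\le\frac12$, take $j=\lceil1/\tau\rceil+1\le n$. Then $(1-u)^{j-2}\ge\frac14$ on $[0,\tau]$. So (3) gives $\int_0^\tau\bar\phi\le\varepsilon\tau/2\le\int_0^\tau\rho$.
- For $\tau>\frac12$, the case $j=2$ gives $\int_0^1\bar\phi\le\varepsilon/8\le\int_0^{1/2}\rho$.

Using the highest subject gives the same comparison on final intervals. By unimodality, $g$ first decreases and then increases. Each set $\{g>z\}$ is thus a disjoint union of an initial and a final interval. Integrating over $z$ and using (1) gives $\mathcal E\le\int g\bar\phi\le G(\varepsilon)$.

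**(c)** By (1) and Lemma 6, it suffices to prove the next lemma. It is a weighted, asymmetric form of the count of Alon and Győri (1986).

**Lemma 7.** *Let $g\ge0$ be integrable, first nonincreasing and then nondecreasing, with primitive $q$. Under $1$-crossing, $\frac12\mathbb E|q(R_t)-q(R_s)|$ has variation at most $K(0)$.*

*Proof.* Fix a grid and a subject with initial rank $u$. Its rank is the conditional probability that another subject lies below it. Each pair changes order at most once, so this rank moves down by at most $u$ in total and up by at most $1-u$.

Interpolate the rank path linearly. Append any unused downward movement, and then any unused upward movement. The resulting path stays in $[0,1]$, has length $1$, and ends at $1-u$. We show that its $g$-weighted length $\mathcal L$ satisfies
$$\mathcal L\le2\max\{q(1)-\mu(u),\ \mu(u)-q(0)\}.\tag{4}$$
Reversing the path if needed, assume $u\le\frac12$.

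Let $[a,b]$ be the range of the path. It covers $(u,1-u)$ at least once, and it covers $(a,u)$ and $(1-u,b)$ at least twice. The remaining length is $2r$, where $r=1-u-(b-a)$ and $0\le r\le\min\{a,1-b\}$. Hence
$$\mathcal L\le2\Big\{q(b)-q(a)+r\sup_{[a,b]}g\Big\}-\{q(1-u)-q(u)\},$$
where the supremum term is omitted if $r=0$.

By the shape of $g$, there is an endpoint of $[a,b]$ beyond which $g\ge\sup_{[a,b]}g$. Extend the interval by $r$ at that end. The first braces are then at most $\int_z^{z+1-u}g$ for some $z\in[0,u]$. The derivative of this integral in $z$ is first nonpositive and then nonnegative, so its maximum is at $z=0$ or $z=u$. These two values give (4). Averaging over $u$ proves the lemma. ∎

**(d)** Set $R_x=V$ for $x\le c$ and $R_x=1-V$ for $x>c$. This population is $1$-crossing, and every pair separated by $c$ attains its Fréchet width. Take the supremum over $c$. ∎

### B.4 Proof of Theorem 4

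**Embedding a rank sequence.** Let $x^*$ maximize $p\sigma$. For small fixed $\eta>0$, put $N=\lfloor\eta/d\rfloor$ and $M_\eta=\min_{[x^*,x^*+\eta]}p\sigma$. Given a $k$-crossing sequence of uniform ranks $V_0,\dots,V_N$, set $R_x=V_i$, where $i$ is $\lfloor(x-x^*)/d\rfloor$ clipped to $[0,N]$. Shorter sequences are padded by repetition.

For $x\in[x^*+(i-1)d,\,x^*+id)$ with $1\le i\le N$,
$$Y_{x+d}-Y_x=\sigma(x)\{q(V_i)-q(V_{i-1})\}+\zeta,\qquad \zeta=q_{x+d}(V_i)-q_x(V_i).$$
Here $\mathbb E|\zeta|=O(d)$, and the identified term for this pair is $\mathbb E\zeta_+$. Its excess is therefore at least $\sigma(x)\mathbb E\{q(V_i)-q(V_{i-1})\}_+-\mathbb E|\zeta|$. All other doses have nonnegative excess. Thus, with $C_0$ independent of $d$ and $\eta$,
$$\Delta_k\ge d\,(M_\eta S-C_0\eta),\qquad S=\sum_{i=1}^N\mathbb E\{q(V_i)-q(V_{i-1})\}_+.\tag{5}$$

**(a)** The function $G$ is concave and nondecreasing, with $G(0)=0$. The upper bound follows from Theorem 3(b). The comparison of the two sides follows from $\omega\asymp d$ and the growth of $\lambda_k$.

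For the lower bound, split the ranks into $n=N+1$ equal blocks, numbered from the top, and keep the order within each block. Let $\bar q_j$ be the mean of $q$ over the $j$th position. Move blocks $2,\dots,n$ to the top in turn. Each pair of blocks crosses once, and $S=\bar q_1-\int q$. The mirror construction gives $S=\int q-\bar q_n$.

One of the two has $S\ge\frac n2G(1/n)\ge G(1/2)$. Choose $\eta\le\frac12$ with $C_0\eta\le\frac12M_\eta G(1/2)$. For small $d$ we have $\eta\le nd\le1$, so (5) gives $\Delta_k\ge\frac14M_\eta\,\eta\,G(d)$.

**(b)** Use $n=n_k+1$ blocks and $\eta\le1/(2\max p)$. Then $\lambda_k(n)>1/\omega\ge N+1$ for small $d$. Take the first $N+1$ terms of an extremal Davenport–Schinzel sequence. Order the blocks from the top by first appearance, with unused blocks last. Move each subsequently named block to the top.

Restricted to two symbols, the sequence has at most $k+1$ runs, and the first causes no exchange. So the ranks are $k$-crossing. Each step contributes at least $(\bar q_1-\bar q_2)/n\asymp n^{\gamma-1}$ to $S$. Since $n=O(1/d)$, we have $S\to\infty$. Then (5) gives a lower bound of order $n^{\gamma-1}\asymp G(1/n_k)$. For $k=3$, $1/n_3\asymp d\,\alpha(1/d)$.

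**(c), upper bound.** Here $dq_s=\sigma(s)g\,du$ in (1). The measure $\nu=\sigma(s)\kappa_d(ds,dt)$ has $\omega(\nu)\le Md$. For bounded noise, Lemmas 6 and 7 give $\Delta_1\le MdK(0)$, and $K(d)\to K(0)>0$.

For unbounded log-concave noise, $K(d)\to\infty$. The function $1/g$ is concave, so
$$g(u)\le C_1/\min\{u,1-u\}.\tag{6}$$
Put $\tilde g=\min\{g,C_1/d\}$, and let its primitive $\tilde q$ agree with $q$ on $[d,1-d]$. By (6),
$$\int|q-\tilde q|=\int(g-\tilde g)\min\{u,1-u\}\,du\le2C_1d .$$
So replacing $g$ by $\tilde g$ in (1) costs $O(d)$. Also $\tilde q(1)\le q(1-d)+C_1$ and $\tilde q(0)\ge q(d)-C_1$. Applying both lemmas to $\tilde g$ gives $\Delta_1\le MdK(d)+O(d)$.

**(c), lower bound.** We place the subjects in convex position. Let $V$ be uniform. Set $\Theta=\pi(1-V)$ if the first term in the maximum defining $K(1/N)$ is the larger one at $u=V$. Otherwise set $\Theta=-\pi(1-V)$. Let $V_i$ be the rank of $\cos(\Theta-i\pi/N)$.

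A difference of two such sinusoids changes sign at most once in a half turn, so this sequence is $1$-crossing. It has $V_0=V$ and $V_N=1-V$.

The density of $\Theta$ is at most $1/\pi$. If $\Theta>0$, some direction $i\pi/N$ lies within $\pi/(2N)$ of it, and there $V_i\ge1-1/N$. Likewise, if $\Theta<0$, some $V_i\le1/N$. The total variation of $q(V_i)$ is therefore at least twice the integrand of $K(1/N)$. Since $S$ is half the expected total variation, $S\ge K(1/N)$.

For fixed $\eta$, $K(1/N)/K(d)\to1$. This follows from continuity for bounded noise. For unbounded noise, (6) gives $K(d)-K(1/N)=O(1)$. Apply (5), let $d\to0$, and then let $\eta\to0$.

For uniform noise, $g=2$. Then (1), (2) with $j=2$, and Lemma 6 give $\Delta_k\le kMd$. Running the half turn back and forth, $k$ times in all with $\lfloor N/k\rfloor$ steps each, gives $S\ge k-o(1)$. Now apply (5) as before. ∎

### B.5 Proof of Proposition 5

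Sample an even number $n$ of subjects. Let $A_x$ be the set with $R_x<\frac12$, and let $\hat A_x$ be the lowest $n/2$. These sets are nested, so
$$\mathbb E|A_x\triangle\hat A_x|=\mathbb E\big||A_x|-n/2\big|\le\sqrt n/2 .$$
Along a grid, connect consecutive rankings by adjacent exchanges of inverted pairs only. This shows that $\mathbb E|\hat A_s\triangle\hat A_t|/(2n)$ has variation at most $h_k(n)/n$. Since $\phi_{s,t}(\frac12)=\mathbb E|A_s\triangle A_t|/(2n)$, Lemma 6 gives
$$T_k(d)\le\omega\,\frac{h_k(n)}n+\frac1{2\sqrt n}.\tag{7}$$

Conversely, take an extremal exchange sequence, replace its items by equal blocks, and record the ranks after each middle exchange. Embed these steps as in B.4, on an interval of length $\eta$ where the dose density is at least $c>0$. Each step moves mass $1/n$ upward across the median, so
$$T_k(d)\ge c\,d\,\frac{h_k(n)}n\qquad\text{whenever }d\,h_k(n)\le\eta.\tag{8}$$

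If $h_k(n)=n^{1+o(1)}$, use (7) with $n\asymp d^{-2}$ and (8) with $n=2$. Suppose instead that $h_k(n)\ge n^{1+\epsilon}$ for some $\epsilon>0$ and infinitely many $n$. Take $d=\eta/h_k(n)$. Since $h_k(n)\le kn^2$, (8) gives $T_k(d)\ge c'd^{1-\epsilon/2}$ along this sequence.

Finally, (7) with $n\asymp d^{-6/5}$ gives $T_1(d)=O(d^{3/5})$. Since $h_1(n)/n$ is unbounded, (8) gives $T_1(d)/d\to\infty$. ∎
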